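# A Short Proof that MaxScore Algorithm Selection is NP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that several randomized algorithms, with known runtimes and independent scores of known distribution, may be run repeatedly on one problem instance until a deadline. Which runs, chosen in advance, maximize the expected best score? Shperberg, Shimony and Yehezkel proved this problem NP-hard, with numbers given in binary.

We give a two-paragraph proof that uses only the scores 0 and 1. The same reduction covers runs that are chosen adaptively. A separate reduction, with three score values, shows that choosing the runs in advance remains NP-hard for unit runtimes.

## 1 Introduction

An algorithm portfolio must divide a limited amount of time among its members. The MaxScore problem (Shperberg, Shimony, and Yehezkel 2019) models this decision when each run returns a score, and only the best score on each problem instance counts. The main theorem of that paper is that choosing the runs in advance is NP-hard, even with one instance, independent scores and deterministic runtimes.

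The original proof turns Knapsack values into scores that are attained with a small common probability. It sorts the runs by score to express the expected maximum, bounds the number of runs, and tunes the probability to that bound and to the largest value. It then applies Bernoulli's inequality and compares optimal solutions of the two problems.

Informally, we keep the idea of rare successes, but give every success the same score and make its *probability proportional to the runtime*. The expected maximum is then the probability of a union, so nothing has to be sorted. The deadline itself bounds the total success probability, so runs do not have to be counted and no auxiliary parameters are needed. The best policy is one that leaves the least time unused, and finding it is a subset sum problem.

After defining the model (Section 2), we give this proof in full (Section 3). We then answer two questions left open in the original paper, both for one instance with independent scores: NP-hardness holds for adaptive policies with deterministic runtimes, and for non-adaptive policies with unit runtimes. The main proof depends on neither addition. Related work is discussed last (Section 4).

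## 2 Formal Problem Statement

The input to MaxScore consists of problem instances $I$, agents (algorithms) $A$, a time limit $T$, and a model of scores and runtimes. Here $|I|=1$ throughout. Each agent has a known positive runtime and a known distribution over non-negative scores, given as an explicit finite table. All numbers are integers or ratios of integers, written in binary.

Agents are run one at a time, and may be run repeatedly. Every run draws its score independently. A run is *completed* if it ends by time $T$. The final score $S$ is the largest score of a completed run, or 0 if there is none. A policy may stop early, although additional runs can never lower $S$.

In the *linear* setting, a policy is a sequence of agents fixed in advance. In the *sequential* setting, it maps the history observed so far to the next agent. The *value* of a policy is $V=E[S]$, which is to be maximized. The decision version asks whether some policy has $V\ge\theta$, for a given threshold $\theta$.

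## 3 Analysis: A Single Problem Instance

We treat the linear setting first, and then the two variants.

### Complexity: Linear Setting

The original proof starts from Knapsack with repeated items. We start from its classical NP-complete special case, *unbounded subset sum* (Lueker 1975; Garey and Johnson 1979, problem [MP10]): given positive integers $w_1,\dots,w_n\le T$, is $T$ a sum of the $w_i$, with repetitions allowed?

We also use the first two inclusion-exclusion bounds, which hold for any events $E_1,\dots,E_m$:

$$\sum_r \Pr[E_r]\;\ge\;\Pr\Big[\bigcup_r E_r\Big]\;\ge\;\sum_r\Pr[E_r]-\sum_{r<s}\Pr[E_r\cap E_s].$$

**Theorem 1.** *MaxScore is NP-hard in the linear setting with $|I|=1$, deterministic runtimes and independent scores, even if every score is 0 or 1.*

**Proof:** Given an instance of unbounded subset sum, take $T$ as the time limit. Agent $a_i$ has runtime $w_i$. It scores 1 with probability $w_i/T^2$, and 0 otherwise. This construction takes polynomial time.

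Consider any policy, and let $t\le T$ be the total time of its completed runs. Their success probabilities $p_1,\dots,p_m$ sum to $t/T^2\le 1/T$, and $V$ is the probability that at least one succeeds. By inclusion-exclusion and independence,

$$\frac{t}{T^2}\;\ge\;V\;\ge\;\frac{t}{T^2}-\sum_{r<s}p_rp_s\;\ge\;\frac{t-\frac12}{T^2},$$

since $\sum_{r<s}p_rp_s\le\frac12(\sum_r p_r)^2\le 1/(2T^2)$. As $t$ is an integer, $V\ge(T-\frac12)/T^2$ if and only if $t=T$. Hence some policy reaches this threshold if and only if $T$ is a sum of the $w_i$. □

It follows that *finding* an optimal policy is also NP-hard: adding up the runtimes of its completed runs answers the subset sum question. The hardness does not come from long policies, as it persists when only polynomially many runs fit before the deadline (see appendix).

For example, take runtimes 3 and 5 with $T=9$, so that the threshold is $8.5/81$. Running each agent once uses 8 time units and has value about $7.81/81$. Running the first agent three times uses all 9 units and has value about $8.67/81$.

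### Complexity: Sequential Setting

Shperberg, Shimony, and Yehezkel (2019) expected the sequential setting to be hard as well, but left this unproved. With scores 0 and 1, observations are of no help, because nothing can be gained after the first success.

**Corollary 1.** *The decision version of MaxScore is NP-hard in the sequential setting with $|I|=1$, deterministic runtimes and independent scores, even if every score is 0 or 1.*

**Proof:** Given a sequential policy, list the runs it completes when every observed score is 0. The policy ends with score 0 exactly when all these runs fail. It therefore has the same value as the linear policy given by the list. Conversely, every linear policy is a sequential policy. The two settings thus have the same optimal value, and Theorem 1 applies. □

### Complexity: Unit Runtimes

The same authors ask about the linear setting with unit runtimes. Scores 0 and 1 make this case trivial, as one can repeat the agent most likely to succeed. Allowing a third value makes it hard (the proof is in the appendix).

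**Theorem 2.** *MaxScore is NP-hard in the linear setting with $|I|=1$, unit runtimes and independent scores, even if all agents share the same three possible scores, given in binary as part of the input.*

## 4 Discussion

The proof of Theorem 1 rests on one observation: if a run of length $w$ succeeds with probability $w/T^2$, then $T^2V$ is within $\frac12$ of the time used. Like the original proof, it establishes NP-hardness for binary-encoded numbers. We make no claim of strong NP-hardness.

The closest earlier work is the proof of Shperberg, Shimony, and Yehezkel (2019), to which we owe the use of rare successes to make the objective nearly additive. Liu (2026) also encodes item values as scores attained with a small common probability, for more general selection constraints. As we recall it, the Knapsack reduction of Shperberg et al. (2019), for allocating planning effort under deadlines, already makes success probabilities proportional to item values, so we do not claim that device. The simplification here comes from using one number as both the runtime and the scaled probability, which lets the time limit control the error.

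With scores 0 and 1, taking logarithms of the failure probabilities turns MaxScore into an unbounded knapsack problem, as in (Dong and Shigida 2026). Reversing this step directly does not prove hardness, because a failure probability of $2^{-w}$ takes exponentially many bits. Pferschy, Schauer, and Thielen (2019) point out the same obstacle for the product knapsack problem, and overcome it using Product Partition and rounded logarithms. The probabilities $w/T^2$ need neither.

Choosing $k$ *distinct* independent variables to maximize their expected maximum is also known to be NP-hard (Eppstein and Lueker 2002; Goel, Guha, and Munagala 2010; Mehta et al. 2020). MaxScore differs in allowing repetitions. Theorem 2 adapts the three-value construction of Eppstein and Lueker, in which two opposing terms balance at a target. Agrawal, Sethuraman, and Zhang (2020) use a multiplicative form of this balance for an optimal stopping problem. We combine that form with the standard prime encoding for Subset Product (Garey and Johnson 1979, problem [SP14]), which handles repetitions and needs no rounding.

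Neither reduction determines the complexity of the sequential setting with unit runtimes, which we leave for future work.

## Appendix: Proof of Theorem 2

**Theorem 2.** *MaxScore is NP-hard in the linear setting with $|I|=1$, unit runtimes and independent scores, even if all agents share the same three possible scores, given in binary as part of the input.*

**Proof:** We reduce from the NP-complete problem *exact cover by 3-sets* (Garey and Johnson 1979, problem [SP2]): given a set $U$ of $3k$ elements and a non-empty family of triples from $U$, do $k$ of the triples partition $U$?

Label the elements with the first $3k$ primes. This takes polynomial time, as the $j$-th prime is $O(j\log j)$. Let $N$ be the product of all labels, and represent each triple by the product $d$ of its own labels. By unique factorization, a list of $k$ triples, possibly with repetitions, partitions $U$ exactly when its product is $N$.

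Set $T=k$. For each triple $d$, create an agent with runtime 1 and score $X\in\{0,N^2,N^2+1\}$, where

$$\Pr[X=0]=\frac1{dN},\qquad \Pr[X\le N^2]=\frac dN .$$

This defines a distribution because $1\le d\le N$.

Additional runs never hurt, so consider a policy that completes exactly $k$ runs, and let $D$ be the product of their triples. By independence, $\Pr[S=0]=1/(DN^k)$ and $\Pr[S\le N^2]=D/N^k$. Therefore:

$$\begin{aligned}V&=N^2+1-N^2\Pr[S=0]-\Pr[S\le N^2]\\&=N^2+1-\frac{2N}{N^k}-\frac{(D-N)^2}{DN^k}.\end{aligned}$$

The threshold $N^2+1-2N/N^k$ is thus reached exactly when $D=N$, that is, when the chosen triples partition $U$. All numbers in the reduction have polynomially many bits. □

## Appendix: Subset Sum with Few Summands

For completeness, we recall the standard digit argument for the hardness of unbounded subset sum. Take an instance of exact cover by 3-sets with $U=\{0,\dots,3k-1\}$, and put $b=k+1$. Define one weight for each triple $C$, and a target:

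$$w_C=b^{3k}+\sum_{e\in C}b^e,\qquad T=k\,b^{3k}+\sum_{e\in U}b^e .$$

Since $T<(k+1)b^{3k}$, any sum of weights that is at most $T$ has at most $k$ terms. Adding these terms in base $b$ produces no carries. The sum therefore equals $T$ exactly when it consists of $k$ triples that cover each element once. On these instances, every policy in the proof of Theorem 1 completes at most $k$ runs.
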